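\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\MaxIE}{\mathrm{MaxIE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\mathrm{nnz}}

\title{An Oracle-Optimal Rank-One Method for the\\
Maximum-Volume Inscribed Ellipsoid Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic rank-one method for the maximum-volume inscribed
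ellipsoid (MaxIE) of a polytope that need not be symmetric. Suppose the polytope
has $m$ facets in $\R^n$, lies in $[-R,R]^n$, and contains a unit ball. The
method reaches $(1-\epsilon)^n$ times the optimal volume after
$\bigO(n\log R+n/\epsilon)$ rank-one updates and
$\bigO(mn^2(\log R+1/\epsilon))$ arithmetic operations, with absolute constants.
Apart from the term in $\log R$, this is Khachiyan's bound for a single
minimum-volume covering ellipsoid (MinCE), the subproblem that the polarity
process of Khachiyan and Todd solves in every iteration. The analysis uses a dual
potential in which the weights that define the shape and the multipliers that
locate the center are separate variables. The method applies to any convex body
given by an oracle that tests containment of ellipsoids, and in that model we
prove a matching lower bound. The deterministic oracle complexity of MaxIE is
therefore $\Theta(n\log R+n/\epsilon)$ for $1/n\le\epsilon\le1/2$ and all $R$
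above an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}
Every convex body $K\subset\R^n$ contains a unique ellipsoid of largest volume
\cite{john}, which we denote by $\MaxIE(K)$. The case of main computational
interest is a polytope
\begin{equation}\label{eq:polytope}
  P=\{u\in\R^n: a_i^\top u\le b_i,\ i\in[m]\},\qquad a_i\ne\mathbf 0 .
\end{equation}
An ellipsoid $\E\subseteq K$ is \emph{$\gamma$-maximal} if
$\Vol(\E)\ge\gamma\,\Vol(\MaxIE(K))$. We write $L_\gamma:=\log(1/\gamma)$.
Throughout the paper a number $R\ge2$ is given such that
\begin{equation}\label{eq:sandwich}
  K\subseteq[-R,R]^n
  \quad\text{and}\quad
  K\text{ contains a Euclidean ball of radius }1 .
\end{equation}
The center of this ball need not be known.

The companion problem asks for the minimum-volume covering ellipsoid (MinCE) of
$m$ points. It can be solved by Khachiyan's barycentric coordinate descent (BCD),
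which repeatedly finds an uncovered point and makes a rank-one change to the
current ellipsoid. For $0<L\le1$, BCD comes within a factor $e^L$ of the optimal
volume in
\begin{equation}\label{eq:khachiyan}
  \bigO\!\left(\frac{mn^3}{L}+mn^2\log\log m\right)
\end{equation}
operations \cite{khachiyan}. By polarity, the same method finds the largest
inscribed ellipsoid with a \emph{prescribed} center. The difficulty of MaxIE lies
in the unknown center.

Khachiyan and Todd \cite{kt} proposed to deal with the center by iteration. Their
\emph{polarity process} computes the MinCE of the shifted polar $(P-x)^\circ$,
takes the polar of that ellipsoid, and moves $x$ to its center. Sun \cite{sun}
recently proved that the process converges linearly, at a rate that depends on
the instance. With BCD as the inner solver, and with several geometric constants
of the instance held fixed, his estimate for a $\gamma$-maximal ellipsoid is
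\begin{equation}\label{eq:sun}
  \bigO\!\left(\Big(\frac{m^3n^3}{L_\gamma^2}+mn^2\log\log m\Big)
  \Big[1+\log^+\frac{2n\log R}{L_\gamma}\Big]\right).
\end{equation}

The question behind the polarity process is whether the inexpensive methods for
covering ellipsoids can also produce inscribed ones, and how much the unknown
center adds to their cost. We answer it for BCD. Our method moves the center
after every rank-one step and never solves a MinCE subproblem. It finds a
$\gamma$-maximal ellipsoid in
\begin{equation}\label{eq:ours}
  \bigO\!\left(\frac{mn^3}{L_\gamma}+mn^2\log R\right)
\end{equation}
operations on every instance. The two terms correspond to $\bigO(n^2/L_\gamma)$
and $\bigO(n\log R)$ steps, and we show that both are necessary in the oracle
model in which the method works.

\subsection{Related work}
The established algorithms for general MaxIE are interior-point methods
\cite{nn,kt,nemirovski,anstreicher,zg}. With ordinary matrix multiplication the
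best of these bounds is $\bigO(m^{3.5}\log(mR/L_\gamma))$
\cite{nemirovski,anstreicher}. A bound linear in $m$ follows by running a
cutting-plane method such as \cite{jlsw} on the $n(n+3)/2$ parameters of the
ellipsoid. That route takes $\bigO(n^2\log(nR/L_\gamma))$ containment tests for
$L_\gamma\le1$, at $\bigO(mn^2+n^4)$ operations each.

First-order methods have been developed for MinCE and for the equivalent problem
of MaxIE in a centrally symmetric polytope. They include BCD and its variants
\cite{khachiyan,ky,ast} and the leverage-score iterations of
\cite{ccly,wy,lyjgh}. All of them work with a known center, after a lifting in
the case of MinCE. For general polytopes, Lee and Sidford \cite{ls} give a fast
randomized algorithm for a rounding with factor $n$ up to logarithms. Such a
rounding need not have nearly maximal volume. We know of no earlier method for
general MaxIE with a bound like \eqref{eq:khachiyan}.

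MaxIE is also tied to convex feasibility through the method of inscribed
ellipsoids \cite{tke}. Vaidya \cite{vaidya} solves the feasibility problem with
$\bigO(n\log(nR))$ cuts, and the randomized methods of \cite{lsw,jlsw} bring the
work per cut down to $\bigO(n^2)$. The recent preprint \cite{quadratic} gives a
deterministic method with quadratic work per iteration. It too uses the
log-determinant of a matrix that changes by rank one. These methods need the
center only roughly. Our term $n\log R$ is of the same order as their counts, and
we claim nothing new about feasibility. The new point is convergence to the
maximal ellipsoid itself at the rate of BCD.

We use several earlier ideas. Zhang and Gao \cite{zg} write the optimality
conditions of MaxIE in the variables that we call $y_i$ and $h_i$. The relation
$z_i=y_ih_i$, which we relax, is the equation for $\ell_1$ Lewis weights
\cite{cp}. Burrell and Todd \cite{bt} obtain the center of an ellipsoid from dual
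weights by least squares. Correcting a weight only after it has drifted by a
constant factor goes back to Karmarkar \cite{karmarkar}, and discarding
inequalities of small leverage goes back to Vaidya \cite{vaidya}. Our lower bounds
use resisting oracles in the manner of Nemirovski and Yudin \cite{ny}.

\subsection{Our contributions}
\begin{itemize}
\item \textbf{A dual potential with two sets of weights.}
We give an explicit upper bound on $\Vol(\MaxIE(K))$ in terms of shape weights
$y$ and multipliers $z$ that are not required to be consistent with each other
(Proposition~\ref{prop:duality}). An inequality that cuts the current ellipsoid
by a relative amount $\eta$ improves the logarithm of this bound by
$\Omega(\eta^2)$, through a step that changes only one shape weight
(Proposition~\ref{prop:insert}).

\item \textbf{Unconditional complexity of BCD type.}
For $0<\epsilon\le1/2$, the method returns a $(1-\epsilon)^n$-maximal ellipsoid
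after
\[
  \bigO(n\log R+n/\epsilon)
\]
iterations (Theorem~\ref{thm:iterations}). For the polytope \eqref{eq:polytope}
with constraint matrix $A$, an iteration costs $\bigO(\nnz(A)+n^2)$ operations,
which gives \eqref{eq:ours} (Theorem~\ref{thm:arithmetic}). For fixed $\epsilon$
this improves on the $m^{3.5}$ bound for all $m$, and for fixed $\gamma$ it does
so when $m\ge n^{6/5}$. Methods with logarithmic dependence on $L_\gamma$ remain
better as $\gamma\uparrow1$.

\item \textbf{A matching lower bound.}
For $R\ge2^{11}$, every deterministic algorithm that learns about $K$ by testing
ellipsoids for containment needs
$\Omega(n\log R+\min\{n/\epsilon,n^2\})$ tests. This holds even when the unit
ball in \eqref{eq:sandwich} is known to be centered at the origin
(Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Notation and organization}
We write $[m]=\{1,\dots,m\}$, $\log^+=\max\{0,\log\}$, and $\nnz(A)$ for the
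number of nonzero entries of $A$. The symbol $\|\cdot\|$ denotes the Euclidean or
operator norm, and $\|\cdot\|_F$ the Frobenius norm. Operations are counted in
real arithmetic with comparisons and square roots. All implied constants in our
results are absolute.

Section~\ref{sec:prelim} fixes the oracle model and recalls the rank-one
formulas. Section~\ref{sec:method} defines the potential and the algorithm, and
Section~\ref{sec:convergence} proves the upper bounds. The lower bound is in
Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains
open.

\section{Preliminaries}\label{sec:prelim}
\subsection{Ellipsoids and the containment oracle}
For $x\in\R^n$ and $Q\succ0$, let
\[
  \E(x,Q):=\{u:(u-x)^\top Q(u-x)\le1\},\qquad \Vol(\E(x,Q)):=(\det Q)^{-1/2},
\]
so that the unit ball has volume $1$. We have
\begin{equation}\label{eq:halfspace}
  \E(x,Q)\subseteq\{u:a^\top u\le b\}
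  \iff \sqrt{a^\top Q^{-1}a}\le b-a^\top x .
\end{equation}
A pair $(a,b)$ with $a\ne\mathbf0$ is a \emph{valid inequality} if
$a^\top u\le b$ for all $u\in K$.

\begin{definition}[Containment oracle]
Given an ellipsoid $\E$, a containment oracle for $K$ \emph{accepts} if
$\E\subseteq K$. Otherwise it returns a valid inequality that some point of $\E$
violates.
\end{definition}
The returned inequality need not be the most violated one. For the polytope
\eqref{eq:polytope}, checking \eqref{eq:halfspace} row by row gives such an
oracle.

\subsection{Leverage scores and rank-one updates}
Let $(a_i)_{i\in I}$ be finitely many nonzero vectors, let $y_i>0$, and suppose
that $M:=\sum_{i\in I}y_ia_ia_i^\top\succ0$. Define the norm $h$ and the leverage
scores $\sigma_i$ by
\begin{equation}\label{eq:leverage}
  h(a):=\sqrt{a^\top M^{-1}a},\qquad h_i:=h(a_i),\qquad \sigma_i:=y_ih_i^2 .
\end{equation}
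For $a\ne\mathbf0$, define the squared cosines
\begin{equation}\label{eq:cosine}
  c_i(a):=\frac{(a_i^\top M^{-1}a)^2}{h_i^2\,h(a)^2}.
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem:rankone}
Let $a\ne\mathbf0$ and $c_i=c_i(a)$.
\begin{enumerate}
\item The unit vectors $v_i:=M^{-1/2}a_i/h_i$ satisfy
$\sum_i\sigma_iv_iv_i^\top=I_n$. Moreover,
\[
  0<\sigma_i\le1,\qquad \sum_i\sigma_i=n,\qquad
  0\le c_i\le1,\qquad \sum_i\sigma_ic_i=1 .
\]
\item For $t>-1$, the matrix $M^+:=M+t\,aa^\top/h(a)^2$ is positive definite,
$\det M^+=(1+t)\det M$, and
\[
  a_i^\top(M^+)^{-1}a_i=h_i^2\Big(1-\frac{t}{1+t}\,c_i\Big),\qquad
  a^\top(M^+)^{-1}a=\frac{h(a)^2}{1+t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The identity for the $v_i$ is $M^{-1/2}MM^{-1/2}=I_n$. With $v:=M^{-1/2}a/h(a)$
we have $c_i=(v_i^\top v)^2$. The rest of part 1 follows by taking the trace of
the identity and by evaluating it at $v_i$ and at $v$. For part 2, write
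$M^+=M^{1/2}(I_n+tvv^\top)M^{1/2}$ and use
$(I_n+tvv^\top)^{-1}=I_n-\frac{t}{1+t}vv^\top$.
\end{proof}

\section{The potential and the rank-one method}\label{sec:method}
John's conditions, in the form used in \cite{zg}, motivate the construction. They
say that an inscribed ellipsoid $\E(x,M)$ is maximal if
$M=\sum_iy_ia_ia_i^\top$ for facets $i$ that touch it, and the multipliers
$z_i=y_ih_i$ are balanced in the sense that $\sum_iz_ia_i=\mathbf0$.

In a symmetric polytope the balance is automatic. In general a BCD step destroys
it, and restoring it changes all the $z_i$. If the $y_i$ had to follow, the change
in $M$ would no longer have rank one. We therefore keep $y$ and $z$ as separate
variables and let the potential account for their disagreement.

\subsection{States and the dual potential}
\begin{definition}[State]
A \emph{state} consists of a finite family $(a_i,b_i)_{i\in I}$ of valid
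inequalities, weights $y_i>0$, multipliers $z_i>0$, and a number $\nu$, such that
$M=\sum_{i\in I}y_ia_ia_i^\top\succ0$ and
\begin{equation}\label{eq:state}
  \sum_{i\in I}z_i(b_i-a_i^\top u)\le\nu\qquad\text{for all }u\in K .
\end{equation}
\end{definition}
Balanced multipliers satisfy \eqref{eq:state} with $\nu=\sum_iz_ib_i$. Unlike
balance, \eqref{eq:state} survives the deletion of an inequality. Evaluating it
at an interior point of $K$ shows that $\nu>0$.

In addition to \eqref{eq:leverage}, we attach to a state the quantities
\begin{equation}\label{eq:quantities}
  \rho_i:=\frac{y_ih_i}{z_i},\qquad
  w_i:=\frac{z_i^2}{y_i}=\frac{\sigma_i}{\rho_i^2},\qquad
  T_i:=\sigma_i\rho_i^2=\frac{y_i^3h_i^4}{z_i^2},\qquad
  T:=\sum_{i\in I}T_i .
\end{equation}
John's conditions correspond to $\rho_i=1$. The \emph{potential} of the state and
its target value are
\begin{equation}\label{eq:potential}
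  \Phi:=\log\det M-T-2\nu+3n,\qquad \Phi^*:=-2\log\Vol(\MaxIE(K)).
\end{equation}

\begin{proposition}\label{prop:duality}
Every state satisfies $\Phi\le\Phi^*$.
\end{proposition}
\begin{proof}
Write $\MaxIE(K)=\E(x^*,Q)$, so that $\Phi^*=\log\det Q$. Put
\[
  C:=M^{1/2}Q^{-1}M^{1/2},\qquad
  q_i:=\sqrt{v_i^\top Cv_i}=\frac{\sqrt{a_i^\top Q^{-1}a_i}}{h_i}.
\]
Apply \eqref{eq:state} at $u=x^*$. By \eqref{eq:halfspace} and
$z_ih_i=\sigma_i/\rho_i$,
\[
  \nu\ge\sum_iz_ih_iq_i=\sum_i\sigma_i\frac{q_i}{\rho_i}.
\]
The arithmetic--geometric mean inequality and $s\ge1+\log s$ then give
\[
  T+2\nu\ge\sum_i\sigma_i\Big(\rho_i^2+\frac{2q_i}{\rho_i}\Big)
  \ge3\sum_i\sigma_iq_i^{2/3}\ge3n+\sum_i\sigma_i\log q_i^2 .
\]
Jensen's inequality in an eigenbasis of $C$ shows that
$\log q_i^2\ge v_i^\top(\log C)v_i$. By Lemma~\ref{lem:rankone}, the last sum is
therefore at least $\tr\log C=\log\det M-\log\det Q$. Rearranging gives
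$\Phi\le\log\det Q$.
\end{proof}

The \emph{center} of a state is
\begin{equation}\label{eq:center}
  x:=M^{-1}\sum_{i\in I}y_i\,(b_i-h_i\rho_i^3)\,a_i .
\end{equation}
It is the point whose slacks best fit the numbers $h_i\rho_i^3=T_i/z_i$ in the
$y$-weighted least-squares sense. We do not require $x\in K$. The \emph{relative
slack} of an inequality is
\[
  \ell(a,b):=\frac{b-a^\top x}{h(a)},\qquad \ell_i:=\ell(a_i,b_i).
\]
For $0<\eta\le1/2$, the \emph{trial ellipsoid} is
\begin{equation}\label{eq:trial}
  \E_\eta:=\E\big(x,(1-\eta)^{-2}M\big).
\end{equation}
By \eqref{eq:halfspace}, it violates $(a,b)$ exactly when $\ell(a,b)<1-\eta$.

\subsection{The four operations and the algorithm}
The method changes a state in four ways. In each of them, all right-hand sides
refer to the state before the change.

\paragraph{Damping index $j$.} Multiply $y_j$ by $19/20$.

\paragraph{Dropping index $j$.} Remove $j$ from $I$ and leave $\nu$ unchanged.

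\paragraph{Rescaling.} With $\alpha:=\min\{1,n/T\}$ and $\lambda:=n/\nu$, replace
$(y,z,\nu)$ by $(\alpha\lambda^2y,\lambda z,n)$.

\paragraph{Inserting a valid inequality $(a_0,b_0)$ with step $t>0$.}
Here $0$ is a temporary name for a new index. Let $h_0:=h(a_0)$,
$\ell_0:=\ell(a_0,b_0)$, and $c_i:=c_i(a_0)$. Choose
\begin{equation}\label{eq:cases}
  \begin{cases}
    \zeta:=2,\quad k_i:=0 & \text{if }\ell_0<1/8,\\[2pt]
    \zeta:=1,\quad k_i:=\min\{2/(3\rho_i),\,2\} & \text{if }\ell_0\ge1/8 .
  \end{cases}
\end{equation}
Add the new inequality with
\begin{equation}\label{eq:newweights}
  y_0:=t/h_0^2,\qquad z_0:=\zeta t/h_0 .
\end{equation}
For the old indices $i\in I$, keep $y_i$ and compute
\begin{equation}\label{eq:efd}
  e_i:=-t\,k_ic_iy_ih_i,\qquad
  f:=z_0a_0+\sum_{i\in I}e_ia_i,\qquad
  d_i:=-y_ia_i^\top M^{-1}f .
\end{equation}
Then set
\begin{equation}\label{eq:newz}
  z_i^+:=z_i+e_i+d_i,\qquad
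  \nu^+:=\nu+z_0b_0+\sum_{i\in I}(e_i+d_i)b_i .
\end{equation}
If $(a_0,b_0)$ was already in the family, merge its two copies by adding their
weights and adding their multipliers.

\medskip
The terms $d_i$ cancel the imbalance $f$. The terms $e_i$ reduce the multipliers
of inequalities correlated with $a_0$. They make a shallow cut profitable even
when the $\rho_i$ are far from $1$. As a result the method never has to enforce
$\rho_i\approx1$, and the bound $\rho_i^2\le2$ suffices at every accuracy.

The \emph{initial state} consists of the $2n$ inequalities $\pm u_j\le R$, with
\begin{equation}\label{eq:initial}
  y_i=\frac1{2R^2},\qquad z_i=\frac1{2R},\qquad \nu=n .
\end{equation}
Here \eqref{eq:state} holds with equality, $M=R^{-2}I_n$, $\rho_i=1$, $w_i=1/2$,
and $\Phi=-2n\log R$.

\begin{algorithm}[ht]
\caption{The Rank-One Method for MaxIE}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $R$, an accuracy $\epsilon\in(0,1/2]$, and a containment oracle for $K$
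\State start from the state \eqref{eq:initial} and set $\eta\gets1/2$
\Loop
  \State $\tau\gets10^{-5}\eta^2$
  \If{$\max_i\rho_i^2>2$}
    \State damp an index with the largest $\rho_i$
  \ElsIf{$\min_i\sigma_i<\tau$}
    \State drop an index with the smallest $\sigma_i$
  \Else
    \State rescale, compute the center \eqref{eq:center}, and submit $\E_\eta$ to the oracle
    \If{the oracle returns an inequality}
      \State let $(a_0,b_0)$ minimize $\ell$ among that inequality and the stored ones
      \State insert $(a_0,b_0)$ with step $t=\eta/2000$
    \ElsIf{$\eta\le\epsilon$}
      \State \Return $\E_\eta$
    \Else
      \State $\eta\gets\eta/2$
    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} can be compared with the polarity process as follows. If
$x$ is interior to $P$, then $(P-x)^\circ$ is the convex hull of the points
$a_i/(b_i-a_i^\top x)$, and the $h$-norm of such a point is $1/\ell(a_i,b_i)$.
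The oracle call thus asks whether the ellipsoid $\{a:h(a)\le1/(1-\eta)\}$ covers
the shifted polar. An insertion takes one BCD-type step toward an uncovered
point. The next call already refers to the polar about a new center.

\section{Convergence and arithmetic complexity}\label{sec:convergence}
A superscript $+$ denotes a quantity after the operation under discussion.

\subsection{Rescaling, damping, and dropping}
\begin{lemma}\label{lem:rescale}
Rescaling produces a state. It leaves every $\sigma_i$ unchanged, does not
increase any $\rho_i$, and does not decrease $\Phi$ or any $w_i$. If the trial
ellipsoid $\E_\eta$ of the rescaled state lies in $K$, then it is
$(1-\eta)^n$-maximal and $\Phi^*-\Phi^+\le3n\eta$.
\end{lemma}
\begin{proof}
Both sides of \eqref{eq:state} are multiplied by $\lambda>0$. Since
$M^+=\alpha\lambda^2M$, we get $\sigma_i^+=\sigma_i$,
$\rho_i^+=\sqrt\alpha\,\rho_i$, $w_i^+=w_i/\alpha$, and $T^+=\alpha T\le n$. Hence
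\[
  \Phi^+-\Phi=\big[n\log\alpha+(1-\alpha)T\big]+2\big[n\log\lambda+\nu-n\big].
\]
Each bracket equals $n(s-1-\log s)\ge0$, with $s=1/\alpha$ in the first and
$s=1/\lambda$ in the second.

From $T^+\le n$ and $\nu^+=n$ we obtain $\log\det M^+\le\Phi^+$. If
$\E_\eta\subseteq K$, then
\[
  \Phi^*\le-2\log\Vol(\E_\eta)=\log\det M^+-2n\log(1-\eta)
  \le\Phi^+-2n\log(1-\eta).
\]
The volume claim follows because $\Phi^+\le\Phi^*$ by
Proposition~\ref{prop:duality}. The bound on $\Phi^*-\Phi^+$ follows because
$-2\log(1-\eta)\le3\eta$ for $\eta\le1/2$.
\end{proof}

\begin{lemma}\label{lem:damp}
Suppose $\rho_j^2=\max_i\rho_i^2>2$. Damping $j$ produces a state, does not
decrease any $w_i$, and increases $\Phi$ by at least $w_j/31$.
\end{lemma}
\begin{proof}
Condition \eqref{eq:state} is unaffected, and only $w_j$ changes, by the factor
$20/19$. Put $r:=\rho_j^2$. Apply Lemma~\ref{lem:rankone} with $a=a_j$ and
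$t=-\sigma_j/20$, and let
\[
  \theta:=-\frac{t}{1+t}=\frac{\sigma_j}{20-\sigma_j}\le\frac{\sigma_j}{19}.
\]
Then $M^+\succ0$, the log-determinant falls by $\log(1+\theta)\le\theta$, and
$h_i^2$ is multiplied by $1+\theta c_i$, where $c_j=1$. Using
$T_i=y_i^3h_i^4/z_i^2$, $T_i\le r\sigma_i$, and $\sum_i\sigma_ic_i=1$, we find
\begin{align*}
  T^+&=\sum_iT_i(1+\theta c_i)^2-\big(1-(19/20)^3\big)T_j(1+\theta)^2\\
     &\le T+r(2\theta+\theta^2)-0.1426\,r\sigma_j .
\end{align*}
Since $2\theta+\theta^2\le\frac{39}{361}\sigma_j\le0.1081\,\sigma_j$ and $r>2$,
this gives $T^+\le T-0.069\,\sigma_j$. Therefore
\[
  \Phi^+-\Phi\ge\Big(0.069-\frac1{19}\Big)\sigma_j\ge\frac{\sigma_j}{62}.
\]
Finally, $\sigma_j=rw_j>2w_j$.
\end{proof}

\begin{lemma}\label{lem:drop}
Suppose $\max_i\rho_i^2\le2$ and $\sigma_j\le1/100$. Dropping $j$ produces a
state, leaves the other $w_i$ unchanged, and decreases $\Phi$ by at most
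$6\sigma_j$.
\end{lemma}
\begin{proof}
The deleted term of \eqref{eq:state} is nonnegative on $K$, so \eqref{eq:state}
still holds. Apply Lemma~\ref{lem:rankone} with $a=a_j$ and $t=-\sigma_j$, and
let $\theta:=\sigma_j/(1-\sigma_j)$. Then $M^+\succ0$, the log-determinant falls
by at most $\theta$, and
\[
  T^+=\sum_{i\ne j}T_i(1+\theta c_i)^2\le T+2(2\theta+\theta^2).
\]
The total loss is at most $5\theta+2\theta^2\le6\sigma_j$.
\end{proof}

\subsection{Progress of an insertion}
We first expand the potential to first order in the step, with a remainder that
does not depend on $n$ or $|I|$. All sums in this subsection run over the old
index set $I$.

\begin{lemma}\label{lem:expansion}
Suppose $\max_i\rho_i^2\le2$ and $0<t\le1/100$. Before any merging, inserting a
valid inequality $(a_0,b_0)$ with step $t$ produces a state with
$|z_i^+-z_i|\le5tz_i$ for $i\in I$ and
\[
  \Phi^+-\Phi\ge tG-212\,t^2,
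\]
where
\begin{equation}\label{eq:G}
  G:=1-\zeta^{-2}-2\zeta\ell_0
  +2\sum_i\sigma_ic_i\big[\rho_i^2+k_i(\ell_i-\rho_i^3)\big].
\end{equation}
\end{lemma}
\begin{proof}
Write $z_i^+=z_i(1+\omega_i)$ with $\omega_i:=(e_i+d_i)/z_i$. For vectors indexed
by $I$, use the norm $\|\xi\|_T:=(\sum_iT_i\xi_i^2)^{1/2}$.
\begin{itemize}
\item \textbf{Size of the change.} In both cases of \eqref{eq:cases}, the
triangle inequality and $\sum_i\sigma_ic_i=1$ give
\[
  h(f)\le z_0h_0+\sum_i|e_i|h_i=t\Big(\zeta+\sum_ik_i\sigma_ic_i\Big)\le3t .
\]
Also,
\[
  \frac{|e_i|}{z_i}=tk_i\rho_ic_i\le\frac23tc_i,\qquad
  \frac{|d_i|}{z_i}\le\rho_ih(f)\le3\sqrt2\,t .
\]
Hence $|\omega_i|\le5t$. Next, $\|c\|_T^2\le\sum_iT_ic_i\le2$. Since
$T_iy_i^2/z_i^2=\rho_i^4y_i$,
\[
  \sum_iT_i\frac{d_i^2}{z_i^2}=\sum_i\rho_i^4\,y_i(a_i^\top M^{-1}f)^2
  \le4h(f)^2\le36t^2 .
\]
It follows that $\|\omega\|_T\le(\frac23\sqrt2+6)t\le7t$.

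\item \textbf{The result is a state.} All new multipliers are positive, and
$M^+\succeq M$. By \eqref{eq:efd}, $\sum_id_ia_i=-f$, so
$z_0a_0+\sum_i(e_i+d_i)a_i=\mathbf0$. The left side of \eqref{eq:state} therefore
changes by the constant $\nu^+-\nu$.

\item \textbf{Change in $T$.} Let $\theta:=t/(1+t)$ and
$\xi_i:=(\theta c_i+\omega_i)/(1+\omega_i)$. Then
\[
  \|\xi\|_T\le\frac{(\sqrt2+7)t}{1-5t}\le9t .
\]
By Lemma~\ref{lem:rankone} and $\xi_i=\theta c_i+\omega_i-\omega_i\xi_i$,
\[
  T_i^+=T_i\frac{(1-\theta c_i)^2}{(1+\omega_i)^2}=T_i(1-\xi_i)^2
  =T_i\big(1-2\theta c_i-2\omega_i+2\omega_i\xi_i+\xi_i^2\big).
\]
Summed over $i$, the last two terms contribute at most
$(2\cdot7\cdot9+81)t^2=207t^2$. Replacing $\theta$ by $t$ in the term
$-2\theta c_i$ costs at most $4t^2$, because $t-\theta\le t^2$ and
$\sum_iT_ic_i\le2$. The new index contributes
$T_0^+=t\zeta^{-2}(1+t)^{-2}\le t\zeta^{-2}$. Thus
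\begin{equation}\label{eq:Tplus}
  T^+\le T+t\zeta^{-2}-2t\sum_i\sigma_ic_i\rho_i^2-2\sum_iT_i\omega_i+211t^2 .
\end{equation}

\item \textbf{The terms linear in the multipliers.} The definition
\eqref{eq:center} of the center gives
\[
  \sum_id_i(h_i\rho_i^3-b_i)=f^\top x=z_0a_0^\top x+\sum_ie_ia_i^\top x .
\]
Since $T_i/z_i=h_i\rho_i^3$, it follows that
\begin{align}
  \sum_iT_i\omega_i-(\nu^+-\nu)
  &=\sum_i(e_i+d_i)(h_i\rho_i^3-b_i)-z_0b_0\notag\\
  &=\sum_ie_ih_i(\rho_i^3-\ell_i)-z_0h_0\ell_0\notag\\
  &=t\sum_i\sigma_ic_ik_i(\ell_i-\rho_i^3)-t\zeta\ell_0 .\label{eq:linear}
\end{align}
\end{itemize}
The log-determinant grows by $\log(1+t)\ge t-t^2$. Substituting this,
\eqref{eq:Tplus}, and \eqref{eq:linear} into \eqref{eq:potential} proves the
lemma.
\end{proof}

The next lemma explains the choices in \eqref{eq:cases}. It makes no assumption
on the $\rho_i$.

\begin{lemma}\label{lem:slope}
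Let $0<\eta\le1/2$. If $\ell_0\le1-\eta$ and $\ell_0\le\ell_i$ for all $i\in I$,
then $G\ge\eta/4$.
\end{lemma}
\begin{proof}
If $\ell_0<1/8$, then $k_i=0$ and $\zeta=2$, so $G\ge3/4-4\ell_0\ge1/4$.

Now let $\ell_0\ge1/8$, so that $\zeta=1$. We claim that every bracket in
\eqref{eq:G} is at least $\ell_0^{2/3}$. If $\rho_i\ge1/3$, then
$k_i=2/(3\rho_i)$, and by the arithmetic--geometric mean inequality the bracket
is
\[
  \frac13\rho_i^2+\frac23\frac{\ell_i}{\rho_i}\ge\ell_i^{2/3}\ge\ell_0^{2/3}.
\]
If $\rho_i<1/3$, then $k_i=2$, and the bracket is
\[
  \rho_i^2(1-2\rho_i)+2\ell_i\ge2\ell_0\ge\ell_0^{2/3},
\]
where the last step uses $\ell_0^{1/3}\ge1/2$. This proves the claim.

Since $\sum_i\sigma_ic_i=1$, we obtain $G\ge g(\ell_0)$ with
$g(\ell):=2\ell^{2/3}-2\ell$. The function $g$ is concave, $g(1/8)=1/4$, and
$g(1)=0$. Hence $g(\ell_0)\ge\frac27(1-\ell_0)\ge\eta/4$.
\end{proof}

\begin{proposition}\label{prop:insert}
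Every insertion made by Algorithm~\ref{alg:main} turns a state into a state,
increases $\Phi$ by at least $7\tau$, and leaves $w_i\ge\tau/3$ for every stored
index.
\end{proposition}
\begin{proof}
The algorithm reaches the rescaling only when $\rho_i^2\le2$ and
$\sigma_i\ge\tau$ for all $i$. By Lemma~\ref{lem:rescale}, both bounds still hold
afterward. The inequality returned by the oracle has relative slack below
$1-\eta$, so the chosen $(a_0,b_0)$ meets the hypotheses of
Lemma~\ref{lem:slope}. With $t=\eta/2000$, Lemma~\ref{lem:expansion} gives
\[
  \Phi^+-\Phi\ge\frac{\eta^2}{2000}\Big(\frac14-\frac{212}{2000}\Big)
  =7.2\cdot10^{-5}\eta^2\ge7\tau .
\]
Each old index had $w_i=\sigma_i/\rho_i^2\ge\tau/2$, so
$w_i^+\ge(1-5t)^2\tau/2\ge\tau/3$. The new index has $w_0=\zeta^2t\ge\tau$.

It remains to consider merging two copies with data $(y,z)$ and $(y',z')$. This
changes neither $M$ nor \eqref{eq:state}. The function $y^3/z^2$ is the
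perspective of the cube, so it is convex and positively homogeneous of degree
one. It is therefore subadditive, and $T$ does not increase. Finally,
\[
  \frac{(z+z')^2}{y+y'}\ge\frac{z^2+z'^2}{y+y'}
  \ge\min\Big\{\frac{z^2}{y},\frac{z'^2}{y'}\Big\},
\]
so the bound on the $w_i$ persists.
\end{proof}

\subsection{Iteration complexity}
An \emph{iteration} is one pass through the loop of Algorithm~\ref{alg:main}. It
makes at most one oracle call and, apart from scaling, changes $M$ by a matrix of
rank at most one. A \emph{phase} is the set of iterations that start with the
same value of $\eta$.

\begin{theorem}\label{thm:iterations}
Let $K$ be a convex body satisfying \eqref{eq:sandwich}, and let
$0<\epsilon\le1/2$. For every containment oracle, Algorithm~\ref{alg:main}
returns a $(1-\epsilon)^n$-maximal ellipsoid after
\[
  \bigO\Big(n\log R+\frac n\epsilon\Big)
\]
iterations. More precisely:
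\begin{enumerate}
\item the first phase has $\bigO(n\log R)$ iterations and stores $\bigO(n)$
inequalities;
\item all later phases together have $\bigO(n/\epsilon)$ iterations and store
$\bigO(n/\epsilon)$ inequalities.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rescale}--\ref{lem:drop} and Proposition~\ref{prop:insert},
the algorithm always holds a state. The same results show that $w_i\ge\tau/3$ for
all $i$ at all times, since this is true initially and $\tau$ never increases. In
particular, each damping increases $\Phi$ by at least $\tau/93$.

Define the \emph{credit} of an iteration as the change in $\Phi$ divided by the
value of $\tau$ in that iteration. The four kinds of iteration satisfy the
following bounds.
\begin{center}
\begin{tabular}{lcc}
\hline
iteration & credit & change in $|I|$\\
\hline
damping & $\ge1/93$ & $0$\\
dropping & $\ge-6$ & $-1$\\
rescaling and insertion & $\ge7$ & $0$ or $1$\\
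rescaling and acceptance & $\ge0$ & $0$\\
\hline
\end{tabular}
\end{center}
So the credit minus six times the change in $|I|$ is never negative, and it is at
least $1/93$ for a damping or an insertion.

Consider any finite stretch of consecutive iterations that starts with $N_0$
stored inequalities and has total credit $\Gamma$. Summing over the stretch, the
numbers of dampings, insertions, and drops satisfy
\begin{equation}\label{eq:count}
  N_{\rm damp}+N_{\rm ins}\le93(\Gamma+6N_0),\qquad
  N_{\rm drop}\le N_0+N_{\rm ins}.
\end{equation}
Within a phase $\tau$ is constant. By Proposition~\ref{prop:duality}, any initial
part of a phase therefore has credit at most $(\Phi^*-\Phi_{\rm start})/\tau$,
where $\Phi_{\rm start}$ is the potential at the start of that phase.

In the first phase, $\Phi_{\rm start}=-2n\log R$, and $\Phi^*\le0$ because $K$
contains a unit ball. The credit is at most $8\cdot10^5n\log R$, and $N_0=2n$. By
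\eqref{eq:count}, the phase ends after $\bigO(n\log R)$ iterations. At each
oracle call all $\sigma_i$ are at least $\tau$ and sum to $n$. Hence
$|I|\le n/\tau+1=\bigO(n)$ throughout this phase.

A later phase with parameter $\eta$ follows an acceptance with parameter $2\eta$.
Lemma~\ref{lem:rescale} gives $\Phi^*-\Phi_{\rm start}\le6n\eta$, so the credit
is at most $6\cdot10^5n/\eta$. The values of $\eta$ are distinct powers of $1/2$
greater than $\epsilon/2$, so their reciprocals sum to less than $4/\epsilon$.
Apply \eqref{eq:count} from the start of the second phase, where $N_0=\bigO(n)$.
It bounds the dampings, insertions, and drops of all later phases by
$\bigO(n/\epsilon)$, and hence also bounds $|I|$. There is one acceptance per
phase.

The algorithm therefore stops. Its output was accepted with $\eta\le\epsilon$, so
it is $(1-\epsilon)^n$-maximal by Lemma~\ref{lem:rescale}.
\end{proof}

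A $(1-\epsilon)^n$-maximal ellipsoid can be exponentially too thin in one
direction. The output of the method does not have this defect.

\begin{corollary}\label{cor:rounding}
The returned ellipsoid $\E$, with center $x$, satisfies
$\E\subseteq K\subseteq x+6n(\E-x)$.
\end{corollary}
\begin{proof}
Let $u\in K$, $\Delta:=u-x$, and $D:=(\Delta^\top M\Delta)^{1/2}$. Both $u$ and
$x$ lie in $K$, so $|a_i^\top\Delta|$ is at most the sum of their slacks in
inequality $i$. Then \eqref{eq:state} with $\nu=n$ gives
$\sum_iz_i|a_i^\top\Delta|\le2n$. Since $|a_i^\top\Delta|\le h_iD$,
\[
  D^2=\sum_iy_i(a_i^\top\Delta)^2\le D\sum_i\rho_iz_i|a_i^\top\Delta|
  \le2\sqrt2\,nD .
\]
Thus $D\le2\sqrt2\,n\le6n(1-\eta)$.
\end{proof}

\subsection{Arithmetic counts}
\begin{theorem}\label{thm:arithmetic}
Let the polytope \eqref{eq:polytope} satisfy \eqref{eq:sandwich}, and let $A$ be
its constraint matrix. For $0<\epsilon\le1/2$, a $(1-\epsilon)^n$-maximal
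ellipsoid can be computed deterministically in
\[
  \bigO\Big(\big(\nnz(A)+n^2\big)\,n\Big(\log R+\frac1\epsilon\Big)\Big)
\]
operations. In particular, for every $\gamma\in(0,1)$ a $\gamma$-maximal
ellipsoid costs
\[
  \bigO\Big(mn^2\log R+\frac{mn^3}{L_\gamma}\Big)
\]
operations. For a general convex body, Algorithm~\ref{alg:main} uses
$\bigO(n^3(\log R+\epsilon^{-2}))$ operations outside the oracle.
\end{theorem}
\begin{proof}
We maintain $M$, $M^{-1}$, and $h(a)^2$ for every row $a$ of $A$ and every
coordinate vector $a$. Because copies are merged, each row of $A$ and each face
of the cube is stored at most once.

After a rank-one change in direction $a_j$, we compute $M^{-1}a_j$ and
$AM^{-1}a_j$. All maintained quantities are then updated by the formulas of
Lemma~\ref{lem:rankone} and its proof. A rescaling multiplies them by scalars.
The center \eqref{eq:center}, the relative slacks of all rows, and the quantities
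in \eqref{eq:efd}--\eqref{eq:newz} need a bounded number of products of $A$,
$A^\top$, or $M^{-1}$ with a vector, and $\bigO(m+n)$ further operations. The
oracle only has to compare the relative slacks with $1-\eta$.

An iteration therefore costs $\bigO(\nnz(A)+n^2)$, and
Theorem~\ref{thm:iterations} gives the first bound. For the second, note that
$m>n$ and take $\epsilon=\min\{1/2,L_\gamma/(2n)\}$. Then
$(1-\epsilon)^n\ge e^{-2n\epsilon}\ge\gamma$.

For a general body, the same computations on the stored inequalities cost
$\bigO(n|I|)$ per iteration. The two parts of Theorem~\ref{thm:iterations} give
the last bound.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
Let $\mathcal C(n,R)$ be the class of polytopes in $[-R,R]^n$ that contain the
unit ball centered at the origin. We call a deterministic algorithm
\emph{$\epsilon$-correct} if it returns a $(1-\epsilon)^n$-maximal ellipsoid for
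every $K\in\mathcal C(n,R)$ and every containment oracle for $K$. Its arithmetic
is not restricted.

We may assume that the algorithm never repeats a query. At the price of one more
call, we may also assume that it has submitted its output to the oracle. The two
lemmas below count this call.

Both lemmas use the same kind of adversary. It keeps a polytope $K$ and a list of
\emph{open pairs} of constraints, where a constraint is a half-space or a slab.
It answers a query $\E$ as follows.
\begin{enumerate}
\item If $\E\not\subseteq K$, it returns a violated inequality of $K$.
\item Otherwise, if $\E$ violates a member of an open pair, it intersects $K$
with that member, returns the violated inequality, and closes the pair.
\item Otherwise it accepts.
\end{enumerate}
Each call closes at most one pair. If no accepted ellipsoid is cut later, then
all answers are those of a containment oracle for the final $K$. A correct output
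must then be one of the accepted ellipsoids.

\subsection{The cost of accuracy}
\begin{lemma}\label{lem:lower-eps}
If $1/n\le\epsilon\le1/64$ and $R\ge2$, then every $\epsilon$-correct algorithm
makes more than $n/(256\epsilon)$ calls on some instance.
\end{lemma}
\begin{proof}
We build a polytope between the ball of radius $1/2$ about the origin and the
cube $[-1,1]^n$. Its dilation by $2$ lies in $\mathcal C(n,R)$.

Let $d$ be the largest even integer not exceeding $1/(32\epsilon)$. Then
$2\le d<n$ and $d\ge1/(64\epsilon)$. Put $\delta:=1/(2d)$. Take the $d$-regular
graph on $[n]$ that joins $j$ to $j\pm1,\dots,j\pm d/2$ modulo $n$. The adversary
starts from $K=[-1,1]^n$. For each of the $nd/2$ edges $jk$ it has the open pair
of slabs
\[
  |u_j+su_k|\le\sqrt{2-2\delta},\qquad s=\pm1 .
\]
All these slabs contain the ball of radius $1/2$. An accepted ellipsoid lies in
both members of every pair that is still open, so it is never cut later.

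Suppose the algorithm stops within $nd/4$ calls, and let $\E(x,W^{-1})$ be its
output. At least $nd/4$ pairs are still open. By \eqref{eq:halfspace},
$W_{jj}\le1$ for all $j$. For an open edge,
$W_{jj}+W_{kk}\pm2W_{jk}\le2-2\delta$, and so $W_{jj}+W_{kk}\le2-2\delta$.
Summing over all edges gives $d\,\tr W\le nd-\delta nd/2$. Therefore
\[
  \log\det W\le\tr W-n\le-\frac{n\delta}2 .
\]

Define a symmetric matrix $X$ by $X_{jk}=-s\delta$ if the edge $jk$ was closed
with sign $s$, and let all other entries be zero. Then $\tr X=0$,
$\|X\|\le d\delta=1/2$, and $\|X\|_F^2\le2(nd/4)\delta^2=n\delta/4$. By
\eqref{eq:halfspace}, the ellipsoid $\E(\mathbf0,(I_n+X)^{-1})$ lies in the final
$K$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$,
\[
  \log\det(I_n+X)\ge-\|X\|_F^2\ge-\frac{n\delta}4 .
\]
The log-volume of the output thus falls short of the optimum by at least
\[
  \frac{n\delta}8=\frac n{16d}\ge2n\epsilon>-n\log(1-\epsilon),
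\]
which contradicts correctness. So more than $nd/4\ge n/(256\epsilon)$ calls are
needed.
\end{proof}

\subsection{The cost of locating the center}
\begin{lemma}\label{lem:lower-R}
Let $n\ge2$, $R\ge2^{11}$, and $0<\epsilon\le1/2$. Put
$N:=\lfloor\log_{32}(R/64)\rfloor$. Every $\epsilon$-correct algorithm makes more
than $(n-1)N$ calls on some instance.
\end{lemma}
\begin{proof}
The index $j$ ranges over $[n-1]$. The adversary starts from
\[
  K=\{u\in[-R,R]^n:\ u_n\ge-1,\ |u_j|\le2+u_n\text{ for all }j\}
\]
and plays rounds $p=0,\dots,N-1$. Write $\delta_p:=4^{-p}$ and
$\beta_p:=2^{p+1}$. After $p$ rounds it holds slopes $\mu_j$ with
$|\mu_j|+\delta_p\le1$ such that:
\begin{enumerate}
\item[(a)] every $u\in K$ satisfies $|u_j-\mu_ju_n|\le\beta_p+\delta_pu_n$ for
all $j$;
\item[(b)] $K$ contains
$C_p:=\{u:0\le u_n\le R,\ |u_j-\mu_ju_n|\le\delta_pu_n\text{ for all }j\}$;
\item[(c)] the unit ball and all ellipsoids accepted so far lie in
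$K\cap\{u_n\le8^p\}$.
\end{enumerate}
These statements hold for $p=0$ with $\mu_j=0$.

In round $p$ the adversary opens, for each $j$, the pair of half-spaces
\begin{equation}\label{eq:pair}
  s(u_j-\mu_ju_n)\le2\beta_p-\frac{\delta_p}2u_n,\qquad s=\pm1 .
\end{equation}
The round ends as soon as all $n-1$ pairs are closed. Since
$\delta_p8^p=\beta_p/2$, property (a) shows that the sets in (c) satisfy all of
\eqref{eq:pair}. An ellipsoid accepted during the round satisfies both members of
each pair that is open at that time, so it is not cut during the round. Adding
the two members of one such pair shows that it lies in
$\{u_n\le4\beta_p/\delta_p\}=\{u_n\le8^{p+1}\}$. This proves (c) for $p+1$.

If pair $j$ was closed with sign $s_j$, the new slope is
$\mu_j':=\mu_j-\frac34s_j\delta_p$. Then $|\mu_j'|+\delta_{p+1}\le1$. By (a) and
\eqref{eq:pair}, every point of the new $K$ satisfies
\[
  -\beta_p-\frac{\delta_p}4u_n\le s_j(u_j-\mu_j'u_n)
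  \le2\beta_p+\frac{\delta_p}4u_n ,
\]
which gives (a) for $p+1$. A point of $C_{p+1}$ satisfies
$-\delta_pu_n\le s_j(u_j-\mu_ju_n)\le-\delta_pu_n/2$. It therefore lies in $C_p$
and in the new half-spaces, which gives (b) for $p+1$.

Suppose the algorithm stops within $(n-1)N$ calls. The adversary then completes
any remaining rounds with arbitrary signs, so that (a)--(c) hold for $p=N$. In
particular, $K\in\mathcal C(n,R)$. By (c) and the initial inequalities, the
output lies in $[-3\cdot8^N,3\cdot8^N]^n$. Hadamard's inequality bounds its
volume by $(3\cdot8^N)^n$.

On the other hand, consider the ball of radius $\delta_NR/8$ about the point
$\frac R2(\mu_1,\dots,\mu_{n-1},1)$. On this ball $3R/8\le u_n\le R$ and
$|u_j-\mu_ju_n|\le\delta_NR/4$, so it lies in $C_N\subseteq K$. Correctness now
requires
\[
  3\cdot8^N\ge(1-\epsilon)\frac{4^{-N}R}8\ge\frac{4^{-N}R}{16},
\]
that is, $R\le48\cdot32^N$. This contradicts $R\ge64\cdot32^N$.
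\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $R\ge2^{11}$, and $0<\epsilon\le1/2$. Every $\epsilon$-correct
algorithm makes
\[
  \Omega\big(n\log R+\min\{n/\epsilon,\,n^2\}\big)
\]
oracle calls on some instance. Consequently, for $1/n\le\epsilon\le1/2$ the
deterministic oracle complexity of finding a $(1-\epsilon)^n$-maximal ellipsoid
is
\[
  \Theta\Big(n\log R+\frac n\epsilon\Big),
\]
both over $\mathcal C(n,R)$ and over all convex bodies satisfying
\eqref{eq:sandwich}. Algorithm~\ref{alg:main} attains it.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower-R} gives the term $n\log R$. This term also dominates
$n/\epsilon$, up to a constant, when $\epsilon>1/64$. For
$1/n\le\epsilon\le1/64$, Lemma~\ref{lem:lower-eps} gives the term $n/\epsilon$.
For $\epsilon<1/n$, an $\epsilon$-correct algorithm is also $(1/n)$-correct. The
upper bound is Theorem~\ref{thm:iterations}.
\end{proof}

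\section{Conclusion}\label{sec:conclusion}
The MaxIE of an arbitrary polytope can be approximated by rank-one updates at the
rate that BCD achieves for MinCE. Moving the center adds $\bigO(n\log R)$ steps
in total, so a sequence of covering problems is not needed. The resulting number
of containment tests is optimal for deterministic algorithms whenever
$1/n\le\epsilon\le1/2$ and $R\ge2^{11}$.

Several questions remain. We match the cost of BCD, but we do not give a black-box
reduction from MaxIE to MinCE. Our dependence on $L_\gamma$ is polynomial, and it
would be useful to know whether away steps give linear convergence, as they do for
MinCE \cite{ast}. Finally, the analysis is in exact arithmetic, its constants were
chosen for ease of proof, and we have not tested the method numerically.

\end{document}
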